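# Exact Noise Tolerance of Evolutionary Strategies With Several Past Descent Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary Strategies (ES) can reuse their last $k$ descent directions as surrogate gradients. Meier, Mujika, Gauy and Steger observed that evaluation noise breaks this scheme for $k=1$ and that $k=4$ repairs it. We ask how much noise $k$ directions tolerate. Under Gaussian noise the scheme turns out to be a Gibbs sampler on linear functions, and we compute its limit law in every dimension. If $r$ is the noise-to-signal ratio of a random directional derivative, the limiting squared cosine with the gradient is $\max\{0,1-r/k\}$ in high dimension. We also find the exact stationary law of the optimizer on the sphere function for every $k$, and on every positive definite quadratic for $k=1$. Finally, we determine the asymptotic noise floor for every $k$ on all well-conditioned quadratics.

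## 1 Introduction

Evolutionary Strategies estimate a gradient from function values along random directions [1, 2]. In high dimension such estimates are poorly aligned with the gradient, so it pays to also search along directions known to be correlated with it [3]. Meier et al. [4] take these directions from the optimizer's own history. They project the gradient onto the span of the last $k$ estimates and $P$ fresh random directions. For $k=1$ and exact evaluations, they prove that the estimate converges to the gradient of a linear function.

Their experiments show that noise impairs this scheme and that a longer history restores it. Their explanation is that a useful direction must now be misjudged $k$ times in a row before it is lost. This leaves open how much noise a history of length $k$ can absorb. The usual one-step drift calculation does not answer the question, because the stored directions are strongly dependent and the cosine alone is no longer a Markov chain.

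We answer it for additive Gaussian noise, with three contributions.

- We find the limit law for linear functions, for all $k$, $P$, dimensions and noise levels. Keeping $k$ past directions has exactly the same effect on the limiting search space as averaging $k$ repetitions of every evaluation. This gives a sharp threshold at noise-to-signal ratio $k$.
- We prove finite-time bounds that hold all the way to the threshold, from both sides.
- We analyse the optimizer itself on quadratics, where its steps change the gradient. Two families are exactly solvable. For general well-conditioned Hessians we obtain the noise floor with its sharp constant.

## 2 Related Work

The closest analysis is that of Cheng, Wu and Zhu [5]. They prove convergence rates for the scheme of [4] on smooth convex functions, assuming exact directional derivatives and $k=1$. Ghosh et al. [6] study random subspaces that contain a single guidance vector, which is occasionally refreshed by a separate computation. We know of no earlier result that quantifies the effect of $k$ under evaluation noise.

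Error floors under noise are well understood for the randomized Kaczmarz method [7, 8], and Song et al. [9] give mean-square stability conditions for zeroth-order methods. In these works the sampled directions are independent of the past. Here the search space is built from earlier noisy measurements, so the dynamics are non-linear even on a quadratic.

Our proofs borrow from sampling and statistical physics. Resampling along a line through earlier points is the idea of adaptive direction sampling [10]. Replicating latent variables to lower a temperature is the idea of [11]. We show that the scheme of [4] implicitly combines versions of both. Our use of small entropy production to deduce local equilibrium follows Guo, Papanicolaou and Varadhan [12].

## 3 Gradient Estimation Under Noise

We minimize $f:\mathbb R^N\to\mathbb R$. Fix $k,P\ge1$ with $m:=k+P<N$, and put $p=P/(N-k)$. We write $\Pi_W$ for the orthogonal projection onto a subspace $W$. All proofs are in Appendix A.

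### 3.1 The Estimator With $k$ Past Directions

Evaluating a unit direction $v$ at $\theta$ returns $\langle\nabla f(\theta),v\rangle$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. For linear and quadratic $f$, this is exactly what an antithetic difference quotient returns when function values carry independent Gaussian noise.

Let $\theta_t$ be the search point and $g_t=\nabla f(\theta_t)$. Let $V_t$ be the span of the last $k$ estimates $\zeta_{t-1},\dots,\zeta_{t-k}$. The scheme draws a uniformly random $P$-dimensional subspace $R_t\subset V_t^\perp$ and evaluates an orthonormal basis of the *search space* $W_t=V_t\oplus R_t$. With learning rate $\eta>0$, this gives

$$\zeta_t=\Pi_{W_t}g_t+\sigma Z_t,\qquad \theta_{t+1}=\theta_t-\eta\zeta_t, \tag{1}$$

where $Z_t$ is a standard Gaussian vector in $W_t$. The initial directions $\zeta_{-1},\dots,\zeta_{-k}$ are linearly independent, and then $\dim V_t=k$ almost surely for all $t$.

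### 3.2 One Step Is a Gibbs Update

Suppose that the gradient is a constant $g\neq0$. If the search space were frozen at $W$, the stored estimates would become $k$ independent noisy copies of $\Pi_Wg$. Conversely, given the stored estimates, the scheme chooses $W$ uniformly among the spaces containing them. The key observation is that these two rules are the conditionals of a single joint law.

Let $\pi_0$ be the law of $(z_1,\dots,z_k,W)$ in which $W$ is a uniform $m$-dimensional subspace and, given $W$, the $z_j$ are independent $\mathcal N(0,\sigma^2I_W)$.

**Proposition 1 (Limit law).** *Let $f$ be linear with gradient $g$. Let $\pi$ be the probability measure with*

$$\frac{d\pi}{d\pi_0}\propto\exp\Big(\frac1{\sigma^2}\sum_{j=1}^k\langle g,z_j\rangle\Big).$$

*From every start, $(\zeta_{t-1},\dots,\zeta_{t-k},W_t)$ converges to $\pi$ in total variation. Under $\pi$, the density of $W$ with respect to the uniform law is proportional to*

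$$\exp\Big(\frac{k\,\|\Pi_Wg\|^2}{2\sigma^2}\Big), \tag{2}$$

*and given $W$ the $z_j$ are independent $\mathcal N(\Pi_Wg,\sigma^2I_W)$.*

For a fixed number $m$ of directions per step, (2) depends on $k$ and $\sigma$ only through $\sigma^2/k$. To obtain the same law with one past direction, one would have to repeat every evaluation $k$ times.

### 3.3 Iterative Gradient Estimation for Linear Functions

Let $X_t$ be the cosine between $\zeta_t$ and $g$, and define

$$Y_t=\frac{\|\Pi_{W_t}g\|^2}{\|g\|^2},\qquad r=\frac{N\sigma^2}{\|g\|^2}.$$

A random directional derivative has variance $\|g\|^2/N$, so $r$ is the noise-to-signal ratio of one evaluation. Since $\|g\|^2(Y_t-X_t^2)=\operatorname{dist}(\Pi_{W_t}g,\mathbb R\zeta_t)^2\le\sigma^2\|Z_t\|^2$, we have

$$X_t^2\le Y_t,\qquad \mathbb E[Y_t-X_t^2]\le rm/N. \tag{3}$$

It therefore suffices to study $Y_t$. Without memory, $m$ random directions give $\mathbb E Y_t=m/N$.

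**Theorem 1 (Noise threshold).** *As $t\to\infty$, $Y_t$ converges in law to a variable $Y$ on $(0,1)$ with density proportional to*

$$y^{m/2-1}(1-y)^{(N-m)/2-1}e^{kNy/(2r)}.$$

*With $y_*=\max\{0,1-r/k\}$, it satisfies*

$$\mathbb EY\ge y_*,\qquad \mathbb E(Y-y_*)^2\le\frac{rm}{kN}.$$

*If $r>k$, then moreover $\mathbb EY\le\frac{r}{r-k}\cdot\frac mN$.*

Fix $k,P,r$ and let $N$ grow. For $r<k$ the limiting squared cosine tends to $1-r/k$. For $r>k$ it is $O(1/N)$, the same order as without memory. The threshold does not depend on $P$, so fresh directions cannot substitute for past ones.

The next theorem gives finite-time bounds. A *random start* means that $(\zeta_{-1},\dots,\zeta_{-k},W_0)$ has law $\pi_0$. The scheme uses the initial directions only through their nested spans, so this is equivalent to starting from $k$ independent uniform directions.

**Theorem 2 (Convergence rate for linear functions).**

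*(a) From every start, for all $t\ge 0$ and all integers $1\le K\le k$,*

$$\mathbb E[1-Y_t]\le(1-p)^{\lfloor t/K\rfloor}+\frac mP\cdot\frac rK.$$

*(b) From a random start, if $r\le k$, then for all $T\geq1$,*

$$\frac1T\sum_{t=k}^{k+T-1}\mathbb E[1-Y_t]\le\frac rk+4\sqrt{\frac{k^3N}{rT}}.$$

*(c) From a random start, if $r>k$, then for all $t\geq0$,*

$$\mathbb EY_t\le\frac{2r}{r-k}\,\ln\Big(\frac{2r}{r-k}\Big)\,\frac mN.$$

For $K=1$ and $r\to0$, part (a) recovers the contraction factor of [4]. It holds for all $K\le k$ at once, so a long memory keeps the fast initial phase. When $P\gg k$, it reaches the limiting error to within a small constant in $O(kN/P)$ steps.

Part (b) has the exact limiting error for every $P$, including $P=1$. For fixed $k$ and $P$, constant alignment is thus reached in $O(N)$ steps whenever $r<k$. When $r>k$, part (c) shows that the expected alignment is $O(1/N)$ at all times.

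### 3.4 Optimization of Quadratic Functions

Now let $f(\theta)=\frac12\theta^\top H\theta$ with $H$ positive definite. Let $L$ be the largest eigenvalue of $H$ and $\bar\lambda=\operatorname{tr}H/N$ the mean eigenvalue. The gradient changes through the updates (1), and we make no assumption on how it changes.

**Theorem 3 (Exact stationary law).** *Assume that $k=1$ or that $H=\bar\lambda I$. If $\eta L<2$, then from every start $(\theta_t,W_t)$ converges in total variation to the law with density proportional to*

$$\exp\Big(-\frac1{2\sigma^2}\Big[\frac{4f(\theta)}\eta-\|\Pi_WH\theta\|^2+(k-1)\|\Pi_{W^\perp}H\theta\|^2\Big]\Big) \tag{4}$$

*with respect to Lebesgue measure times the uniform law. If $\eta L>2$, the scheme has no stationary distribution.*

For $H=\lambda I$, the law (4) is Gaussian given $W$, and its expected loss is

$$\mathbb Ef=\frac{\eta\sigma^2}2\Big(\frac m{2-\eta\lambda}+\frac{N-m}{2+(k-1)\eta\lambda}\Big). \tag{5}$$

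Without memory, the one-step second moment recursion gives $N\eta\sigma^2/(2(2-\eta\lambda))$, for any number of fresh directions.

Theorem 3 also shows a cost of memory. Without memory and with $P=1$, we have $\mathbb E[\Pi_WH\Pi_W]=(2H+\operatorname{tr}(H)I)/(N(N+2))$. The expected loss then stays bounded whenever $\eta(\operatorname{tr}H+2L)<2(N+2)$, which can allow learning rates far above $2/L$. A single past direction lowers the threshold for stationarity to that of full gradient descent.

For general $H$ and $k\ge2$ we have no closed form. However, the leading term of (5) survives with $\lambda$ replaced by $\bar\lambda$.

**Theorem 4 (Noise floor for general quadratics).** *Fix $k,P,\sigma,\eta$ and $0<\lambda_0\le L_0$ with $\eta L_0<2$. Use a random start, and let $\theta_0$ be an independent non-degenerate Gaussian vector. Then*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\left|\frac{\mathbb Ef(\theta_t)}N-\frac{\eta\sigma^2}{2\big(2+(k-1)\eta\bar\lambda\big)}\right|\longrightarrow0\qquad(N\to\infty),$$

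*uniformly over all $H$ with spectrum in $[\lambda_0,L_0]$.*

## 4 Examples

The numbers in this section come from the formulas above, not from simulations.

**Gradient estimation.** Take $N=1.8\cdot10^6$ and $m=127$, the sizes in the MNIST experiment of [4], and let $r=2$. Theorem 1 and (3) give the following values, all at the same number of evaluations per step.

| Past directions $k$ | Limit of $\mathbb EX_t^2$ |
|---|---|
| 1 | at most $0.00015$ |
| 2 | at most $0.009$ |
| 4 | between $0.499$ and $0.506$ |
| 8 | between $0.749$ and $0.755$ |

The contrast between $k=1$ and $k=4$ agrees qualitatively with [4]. It is not a prediction for that experiment, where the gradient moves and the noise consists of permuted fitness values.

**Optimization.** On the sphere function with $\eta\lambda=1$, the memoryless floor is $N\sigma^2/(2\lambda)$. With $k=P=\lceil\sqrt N\rceil$, formula (5) gives $(3+o(1))\sqrt N\sigma^2/(2\lambda)$ at the same learning rate.

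## 5 Conclusion

A history of $k$ descent directions divides the effective noise variance by exactly $k$ on linear functions. On well-conditioned quadratics in high dimension, the noise floor is inversely proportional to $2+(k-1)\eta\bar\lambda$. Explicit averaging and smaller learning rates also suppress noise, and we claim no new minimax rate. The results show that reusing directions performs such averaging implicitly, without knowledge of the noise level.

The exact laws need isotropic Gaussian noise, whereas the noise estimate behind Theorem 2(a) uses only its first two moments. The exact threshold for other noise laws remains open, as does the noise floor for ill-conditioned Hessians with $k\ge2$.

## A Proof of Theorems

By rescaling, we assume $\sigma=1$. In the linear case this means $\|g\|^2=N/r$.

The state is $S_t=(\theta_t,\zeta_{t-1},\dots,\zeta_{t-k},W_t)$, with $\theta_t$ omitted for linear $f$. Its law $\mu_t$ satisfies $\mu_{t+1}=\mu_t\mathsf A\mathsf B$ for two Markov kernels:

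- $\mathsf A$ performs (1), stores the new estimate and drops the oldest one. It leaves $W$ unchanged.
- $\mathsf B$ redraws $W$ uniformly among the $m$-dimensional spaces containing the stored estimates.

For any state, $V$ denotes the span of the stored estimates and $R=W\cap V^\perp$. The *reduced chain* is $S_t$ with $W_t$ omitted. We write $\gamma_W$ for the standard Gaussian law on $W$, and $\mathcal F_t$ for the history just before $R_t$ is drawn. For every $\mathcal F_t$-measurable vector $v$,

$$\|\Pi_{R_t}v\|^2=\beta\operatorname{dist}(v,V_t)^2,\qquad\mathbb E\beta=p,\qquad\mathbb E\beta^2\le3p^2, \tag{6}$$

where $\beta\sim\mathrm{Beta}(P/2,(N-m)/2)$ is independent of $\mathcal F_t$. Appendix B lists the facts we use about relative entropy $\mathrm{KL}$ and Hellinger distance $D$.

### A.1 Proof of Proposition 1

The law $\pi_0$ is rotation invariant. The rotations fixing $z_1,\dots,z_k$ act transitively on the $m$-dimensional spaces containing them. Hence $W$ given the $z_j$ is uniform among those spaces, that is, $\pi_0\mathsf B=\pi_0$. The density $d\pi/d\pi_0$ does not involve $W$, so also $\pi\mathsf B=\pi$.

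Completing the square gives

$$e^{\langle g,z\rangle}\gamma_W(dz)=e^{\|\Pi_Wg\|^2/2}\,\mathcal N(\Pi_Wg,I_W)(dz). \tag{7}$$

This proves (2) and shows that, given $W$, the $z_j$ are independent with the law of a new estimate. Hence $\pi\mathsf A=\pi$.

For convergence, note that the law of $\zeta_t$ given $\mathcal F_t$ and $R_t$ is equivalent to $\gamma_{W_t}$. The average of $\gamma_{W_t}$ over $R_t$ is the product of $\gamma_{V_t}$ and a rotation invariant law on $V_t^\perp$ with $\chi_P$-distributed radius. Thus the law of $\zeta_t$ given $\mathcal F_t$ is equivalent to Lebesgue measure on $\mathbb R^N$.

All $k$-step transition laws of the reduced chain are therefore equivalent, and Doob's theorem (Theorem 5) applies. Adding $W_t$ does not increase total variation distance. ∎

### A.2 Proof of Theorem 1

For uniform $W$, the ratio $\|\Pi_Wg\|^2/\|g\|^2$ is $\mathrm{Beta}(m/2,(N-m)/2)$. The density follows from (2).

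Put $c=kN/(2r)$. The density of $1-Y$ is proportional to a Gamma density with shape $(N-m)/2$ and rate $c$, multiplied by $(1-u)^{m/2-1}\mathbf 1_{u<1}$. Since $m\ge2$, this factor is non-increasing and cannot increase the mean. Thus $\mathbb E[1-Y]\le(N-m)/(2c)\le r/k$, and $\mathbb EY\ge y_*$.

The derivative of $y^{m/2}(1-y)^{(N-m)/2}e^{cy}$ integrates to zero over $[0,1]$. Rearranged, this says

$$\mathbb EY^2=\Big(1-\frac rk\Big)\mathbb EY+\frac{rm}{kN}.$$

If $r\le k$, it follows that $\mathbb E(Y-y_*)^2=\frac{rm}{kN}-y_*(\mathbb EY-y_*)\le\frac{rm}{kN}$. If $r>k$, then $\mathbb EY^2+(r/k-1)\mathbb EY=\frac{rm}{kN}$, which gives both remaining bounds. ∎

### A.3 Freezing the Search Space

The next proposition is used for Theorems 2 and 4. It says that when little entropy is lost, the state has nearly the law it would have if the search space were frozen.

**Proposition 2.** *Let $J_t=\mathrm{KL}(\mu_t\mathsf A\,\|\,\mu_{t+1})$. For every probability measure $\nu$ with $\nu\mathsf B=\nu$,*

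$$\mathrm{KL}(\mu_t\mathsf A\,\|\,\nu)=\mathrm{KL}(\mu_{t+1}\,\|\,\nu)+J_t. \tag{8}$$

*Moreover, for all $n\ge1$,*

$$D(\mu_{t+n},\mu_t\mathsf A^n)\le\sum_{s=t}^{t+n-1}\sqrt{J_s}. \tag{9}$$

*Proof.* The laws $\mu_t\mathsf A$ and $\mu_{t+1}$ agree on the reduced state. The laws $\mu_{t+1}$ and $\nu$ have the same conditional law of $W$. So (8) is the chain rule.

For (9), apply the triangle inequality along the laws $\mu_s\mathsf A^{t+n-s}$ for $s=t,\dots,t+n$. Consecutive ones are at distance at most $D(\mu_s\mathsf A,\mu_{s+1})\le\sqrt{J_s}$. ∎

### A.4 Proof of Theorem 2

**(a)** Let $V_t^j$ be the span of $\zeta_{t-1},\dots,\zeta_{t-j}$, with $V_t^0=\{0\}$. Put

$$d_t^j=\mathbb E\operatorname{dist}(g,V_t^j)^2,\qquad h_t=\mathbb E\operatorname{dist}(g,W_t)^2.$$

By (6), $h_t=(1-p)d_t^k\le(1-p)d_t^K$.

Fix $0\le j<K$, and let $Q$ project onto $W_t\cap(V_t^j)^\perp$. The space $V_{t+1}^{j+1}$ contains $\Pi_{V_t^j}g+Q\zeta_t/(j+1)$. Subtracting this vector from $g$ leaves

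$$\Pi_{W_t^\perp}g+\frac j{j+1}Qg-\frac1{j+1}QZ_t.$$

The noise is centred and $\mathbb E\|Qg\|^2=d_t^j-h_t$. Therefore

$$(j+1)^2d_{t+1}^{j+1}\le j^2d_t^j+(2j+1)h_t+m.$$

Apply this at time $t+j$ and sum over $j<K$. The sum telescopes, and $\sum_{j<K}(2j+1)=K^2$, so

$$h_{t+K}\le(1-p)\Big(\max_{0\le j<K}h_{t+j}+\frac mK\Big).$$

Since $h_t\le\|g\|^2$ for $t<K$, induction gives $h_t\le(1-p)^{\lfloor t/K\rfloor}\|g\|^2+\frac{1-p}p\frac mK$. Divide by $\|g\|^2=N/r$ and use $(1-p)/p\le N/P$.

**(b)** Let $\Phi(u)=\ln\mathbb E\exp\big(uN\|\Pi_Wg\|^2/(2\|g\|^2)\big)$ for uniform $W$. The $z_j$ are centred under $\pi_0$, so

$$\mathrm{KL}(\pi_0\|\pi)=\Phi(k/r)\le kN/(2r).$$

Since $\pi\mathsf A=\pi$, data processing and (8) give $\mathrm{KL}(\mu_{t+1}\|\pi)+J_t\le\mathrm{KL}(\mu_t\|\pi)$. Hence $\sum_tJ_t\le kN/(2r)$. Put $D_t=D(\mu_{t+k},\mu_t\mathsf A^k)$. By (9) and Cauchy–Schwarz,

$$\frac1T\sum_{t<T}D_t\le k\sqrt{\frac{kN}{2rT}}. \tag{10}$$

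We compare the two laws on the observable $\ell=\|\Pi_Rg\|^2$. Under $\mu_{t+k}$, equation (6) gives

$$\mathbb E\ell\ge p\|g\|^2\,\mathbb E[1-Y_{t+k}],\qquad\mathbb E\ell^2\le3p^2\|g\|^4.$$

Under $\mu_t\mathsf A^k$, the stored estimates are independent $\mathcal N(\Pi_Wg,I_W)$ given $W$. The space $V$ is spanned by their mean and their differences, and the mean is independent of the differences. Condition on $W$ and the differences, and project onto the $(P+1)$-dimensional orthogonal complement of the differences in $W$. This gives

$$k\ell=\operatorname{dist}\big(v,\mathbb R(v+G)\big)^2,$$

where $v$ is fixed and $G$ is standard Gaussian in dimension $P+1$. In particular $k\ell\le\|G\|^2$, so $\mathbb E(k\ell)^2\le(P+1)(P+3)\le8P^2$.

For the mean we may assume $v\ne0$. The squared component of $v+G$ along $v$ is non-central chi-squared. It can be written as $\chi^2_{1+2I}$ with $I\sim\mathrm{Poisson}(\|v\|^2/2)$. The squared orthogonal component is an independent $\chi_P^2$. Thus

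$$\mathbb E[k\ell]=\|v\|^2\,\mathbb E\frac P{P+1+2I}\le\|v\|^2\,\mathbb E\frac P{2+2I}=P\big(1-e^{-\|v\|^2/2}\big)\le P.$$

Inequality (17) now yields

$$p\|g\|^2\,\mathbb E[1-Y_{t+k}]\le\frac Pk+D_t\Big(\sqrt3\,p\|g\|^2+\sqrt8\,\frac Pk\Big).$$

We have $P/k\le p\|g\|^2r/k$ and $r\le k$. Hence $\mathbb E[1-Y_{t+k}]\le r/k+(\sqrt3+\sqrt8)D_t$, and (10) proves (b).

**(c)** A $\mathrm{Beta}(m/2,(N-m)/2)$ variable times an independent $\chi_N^2$ is $\chi_m^2$. Jensen's inequality therefore gives $\Phi(u)\le-\frac m2\ln(1-u)$ for $0\le u<1$.

Put $u=k/r$ and $w=(1-u)/2$. As in (b), $\mathrm{KL}(\mu_t\|\pi)\le\Phi(u)$. By (16),

$$\frac{wN}2\,\mathbb EY_t\le\Phi(u)+\big(\Phi(u+w)-\Phi(u)\big)\le\frac m2\ln\frac1w.$$

Since $1/w=2r/(r-k)$, this is the claim. ∎

### A.5 Proof of Theorem 3

We first derive an identity valid for all $H$ and $k$. The state $S_t$ determines the points $\theta_s=\theta_{s+1}+\eta\zeta_s$ for $t-k\le s<t$. Write $f_s=f(\theta_s)$ and $M=H-\bar\lambda I$, and define

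$$U(S_t)=\frac2\eta f_t+\sum_{s=t-k}^{t-1}\langle g_{s+1},\zeta_s\rangle+\bar\lambda\sum_{s=t-k+1}^{t-1}f_s.$$

Let $S_t'$ be the state after applying $\mathsf A$, and let $W=W_t$. Put

$$\alpha_t^+=\langle g_t,\zeta_t\rangle-\tfrac12\|\Pi_Wg_t\|^2,\qquad\alpha_t^-=-\langle g_{t-k+1},\zeta_{t-k}\rangle-\tfrac12\|\Pi_Wg_{t-k+1}\|^2.$$

For a quadratic, $f(x)-f(x')=\frac12\langle\nabla f(x)+\nabla f(x'),x-x'\rangle$. Applied to $\theta_{t+1}$ and $\theta_t$, this gives

$$U(S_t')-U(S_t)=-\langle g_t,\zeta_t\rangle-\langle g_{t-k+1},\zeta_{t-k}\rangle+\bar\lambda(f_t-f_{t-k+1}).$$

Let $\Delta=\theta_t-\theta_{t-k+1}\in W$ and $q=\Pi_W(g_t+g_{t-k+1})$. Then $f_t-f_{t-k+1}=\frac12\langle q,\Delta\rangle$ and $\|\Pi_Wg_t\|^2-\|\Pi_Wg_{t-k+1}\|^2=\langle q,H\Delta\rangle$. Therefore

$$U(S_t')-U(S_t)+\alpha_t^+-\alpha_t^-=e_t,\qquad e_t:=-\tfrac12\langle q,M\Delta\rangle. \tag{11}$$

Under the hypothesis of the theorem $e_t=0$, because $\Delta=0$ if $k=1$ and $M=0$ if $H=\bar\lambda I$.

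*Invariance.* Let $\Lambda=d\theta\otimes\pi_0$, and let $\Lambda^+$ be the analogous measure with $k+1$ directions. The change of variables from $(S_t,\zeta_t)$ to $(S_t',\zeta_{t-k})$ only translates $\theta$, so it preserves $\Lambda^+$.

Let $S_t$ be distributed according to the measure $e^{-U}\Lambda$. By (7) and (11), the pair $(S_t,\zeta_t)$ has $\Lambda^+$-density

$$e^{-U(S_t)+\alpha_t^+}=e^{-U(S_t')+\alpha_t^-}.$$

The vector $g_{t-k+1}$ is determined by $S_t'$, so $e^{\alpha_t^-}$ integrates to one over $\zeta_{t-k}\sim\gamma_W$. Thus $e^{-U}\Lambda$ is invariant under $\mathsf A$. It is invariant under $\mathsf B$ because $U$ does not involve $W$.

*The marginal.* Integrate out $\zeta_{t-k},\dots,\zeta_{t-1}$ in this order. Integrating $\zeta_{s-1}$ produces the factor $e^{\|\Pi_Wg_s\|^2/2}$. For $k=1$ this already gives (4).

For $H=\bar\lambda I$ and $s<t$, the factor combines with $e^{-\bar\lambda f_s}=e^{-\|g_s\|^2/2}$. The product is $e^{-\|\Pi_{W^\perp}g_t\|^2/2}$, because $g_s-g_t\in W$. There are $k-1$ such factors, and again we obtain (4).

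*Convergence.* If $\eta L<2$, the bracket in (4) is at least $(4/\eta-2L)f(\theta)$, so the total mass is finite. As in Section A.1, all $(k+1)$-step transition laws of the reduced chain are equivalent to Lebesgue measure. Theorem 5 gives convergence.

*Non-existence.* Let $\eta L>2$. The bracket is negative when $\theta$ is a top eigenvector and $W$ contains it, and it stays negative for all nearby $W$. So the reduced chain has an invariant measure $\tilde\pi$ of infinite mass that is finite on bounded sets.

Suppose it also had an invariant probability $\nu$, and choose a bounded set $F$ with $\nu(F)>0$. By Theorem 5, the probability of being in $F$ at time $t$ tends to $\nu(F)$ from every start. Invariance and Fatou's lemma give $\tilde\pi(F)\ge\int\nu(F)\,d\tilde\pi=\infty$, a contradiction. ∎

### A.6 Proof of Theorem 4

We show that the Hessian is nearly scalar on the search space. Then the error in (11) is small, and Proposition 2 lets us compute the loss with the search space frozen.

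Constants $c,C>0$ depend only on $k,P,\eta,\lambda_0,L_0$. We write $\operatorname{Av}[x_t]=\limsup_T\frac1T\sum_{t<T}x_t$. The symbol $o(1)$ refers to $N\to\infty$, uniformly in $H$. For a subspace $W$, the operators $H_W$ and $M_W$ are $\Pi_WH$ and $\Pi_WM$ restricted to $W$. Let $y_t=\Pi_{W_t}g_t$.

**Step 1: Moments.** Since $\eta L_0<2$, expanding $f_{t+1}$ and applying Young's inequality gives

$$f_{t+1}\le f_t-c\|y_t\|^2+C\|Z_t\|^2.$$

Let $\beta_t$ be the variable in (6) for $v=g_t$. Then $\|y_t\|^2\ge\beta_t\|g_t\|^2\ge2\lambda_0\beta_tf_t$. So $f_{t+1}\le(1-c\beta_t)f_t+C\|Z_t\|^2$, where we may take $c\le1$. By Minkowski's inequality,

$$\|f_{t+1}\|_{L^2}\le\sqrt{1-cp}\,\|f_t\|_{L^2}+C.$$

Hence $\sup_t\mathbb E\|\theta_t\|^4<\infty$, and $\mathbb E\|\theta_t\|^4\le CN^2$ for large $t$.

Let $\kappa=\max\{|1-\eta\lambda_0|,|1-\eta L_0|\}<1$. We have

$$\Pi_{W_t}g_{t+1}=(I-\eta H_{W_t})y_t-\eta H_{W_t}Z_t. \tag{12}$$

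Since $V_{t+1}\subset W_t$, it follows that $\|y_{t+1}\|\le\kappa\|y_t\|+2\|Z_t\|+\|\Pi_{R_{t+1}}g_{t+1}\|$. Using (6) and Minkowski's inequality in $L^4$, we obtain, for large $t$,

$$\mathbb E\|y_t\|^4+\mathbb E\|\zeta_t\|^4+\mathbb E\|\Pi_{R_t}\theta_t\|^4\le C. \tag{13}$$

**Step 2: The Hessian is nearly scalar on $W_t$.** We claim that

$$\operatorname{Av}\big[\mathbb E\|M_{W_t}\|\big]=o(1). \tag{14}$$

Let $\rho_t=\|M_{V_t}\|$ and $\xi_t=\|\Pi_{R_t}M\Pi_{W_t}\|$, in operator norm. Then

$$\rho_{t+1}\le\|M_{W_t}\|\le\rho_t+2\xi_t.$$

To bound $\xi_t$, extend an orthonormal basis of $V_t$ by a uniform orthonormal basis of $R_t$. Let $\epsilon$ be one of the new vectors. For any other basis vector $v$, conditioning on $\mathcal F_t$ and $v$ gives $\mathbb E\langle\epsilon,Mv\rangle^2\le L_0^2/(N-k-1)$. With $M'=M_{V_t^\perp}$,

$$\mathbb E\big[\langle\epsilon,M\epsilon\rangle^2\mid\mathcal F_t\big]=\frac{(\operatorname{tr}M')^2+2\operatorname{tr}(M'^2)}{(N-k)(N-k+2)}\le\frac CN,$$

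because $\operatorname{tr}M=0$ implies $|\operatorname{tr}M'|\le kL_0$. Thus $\mathbb E\xi_t\le CN^{-1/2}$.

Let $G_t$ be the event that

$$\|\zeta_s\|\le1\quad\text{and}\quad\|\Pi_{V_s}\zeta_s\|\le\|\zeta_s\|/(4k)\qquad\text{for all }t\le s<t+k.$$

The unit vectors $\hat\zeta_s=\zeta_s/\|\zeta_s\|$, for $t\le s<t+k$, span $V_{t+k}$. On $G_t$ their Gram matrix has off-diagonal entries at most $1/(4k)$ in absolute value, so its eigenvalues are at least $3/4$. For $t\le s'\le s$ we have $\hat\zeta_{s'}\in W_s$, and so

$$|\langle\hat\zeta_s,M\hat\zeta_{s'}\rangle|\le\|M_{W_s}\|/(4k)+\xi_s.$$

Hence $\rho_{t+k}\le\rho_t/3+C\sum_{s=t}^{t+k-1}\xi_s$ on $G_t$. Off $G_t$, the same holds with $\rho_t$ in place of $\rho_t/3$. Taking expectations and averaging over $t$ gives

$$\operatorname{Av}\big[\mathbb E[\rho_t\mathbf 1_{G_t}]\big]\le CN^{-1/2}.$$

It remains to bound the probability of $G_t$ from below. Let $\omega_s=\|\Pi_{V_s}g_s\|+\|g_s\|/\sqrt N$, and suppose that $\omega_s\le b$ for some $b\ge1$. By (6) and Markov's inequality, $\|y_s\|\le Cb$ with conditional probability at least $1/2$. In that case the $m$-dimensional Gaussian vector $\zeta_s$ satisfies the two conditions above with probability bounded below independently of $N$. When it does, $\omega_{s+1}\le Cb$.

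Iterating $k$ times gives $\Pr(G_t\mid\mathcal F_t)\ge c_b>0$ on $\{\omega_t\le b\}$, with $c_b$ independent of $N$. By Step 1, $\Pr(\omega_t>b)\le C/b$ for large $t$. Since $\rho_t\le L_0$ is $\mathcal F_t$-measurable,

$$\operatorname{Av}[\mathbb E\rho_t]\le CN^{-1/2}/c_b+C/b.$$

Letting $N\to\infty$ and then $b\to\infty$ proves (14).

**Step 3: Little entropy is lost.** Let $\mathcal H(\mu)=\mathbb E_\mu\ln(d\mu/d\Lambda)$ and $\mathcal E(\mu)=\mathcal H(\mu)+\mathbb E_\mu U$. Both differ from $\mathrm{KL}(\mu\,\|\,\mathcal N(0,I)\otimes\pi_0)$ by the expectation of a quadratic polynomial in the reduced state. Consequently $\mathcal E(\mu_0)$ is finite, and by Step 1, $\mathcal E(\mu_t)$ is bounded below in $t$. By (8), $\mathcal E(\mu_t\mathsf A)=\mathcal E(\mu_{t+1})+J_t$.

Compute the entropy of $(S_t,\zeta_t)$ relative to $\Lambda^+$ by the chain rule, once in these variables and once in the variables $(S_t',\zeta_{t-k})$. This gives

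$$\mathcal H(\mu_t)+\mathbb E\alpha_t^+=\mathcal H(\mu_t\mathsf A)+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\zeta_{t-k}\mid S_t')\,\|\,\gamma_{W_t}\big)\ge\mathcal H(\mu_t\mathsf A)+\mathbb E\alpha_t^-,$$

where the inequality is (16). Together with (11), we obtain

$$\mathcal E(\mu_{t+1})+J_t\le\mathcal E(\mu_t)+\mathbb Ee_t.$$

Moreover, $|e_t|\le C\|M_{W_t}\|\big(\|y_t\|^2+\sum_{j=1}^{k-1}\|\zeta_{t-j}\|^2\big)$. Cauchy–Schwarz, (13), (14) and $\|M\|\le L_0$ now give

$$\operatorname{Av}[J_t]\le\operatorname{Av}\big[\mathbb E|e_t|\big]=o(1). \tag{15}$$

**Step 4: The frozen dynamics.** Put $a=\eta\bar\lambda$ and $\tau=a/(2+(k-1)a)$. For a state with $y=\Pi_WH\theta$, define

$$\ell=\|\Pi_Ry\|^2,\qquad v=\Pi_W\theta-H_W^{-1}y,\qquad\psi=\langle v,\Pi_Ry\rangle.$$

Write $\ell_t,\psi_t$ for their values at $S_t$. By (13), their second moments are at most $C$ for large $t$. We claim that

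$$\operatorname{Av}\big[|\mathbb E\ell_t-P\tau|+|\mathbb E\psi_t|\big]=o(1).$$

Apply $\mathsf A$ repeatedly, $n>k$ times, to a fixed state with $\|y\|\le b$ and $\|M_W\|\le\delta$. Both $W$ and $v$ stay fixed, and $y$ follows the linear recursion (12). Label the final time $0$. Then $y_{-k}$ is Gaussian, with mean of norm at most $\kappa^{n-k}b$ and with covariance

$$\sum_{i<n-k}(I-\eta H_W)^{2i}\eta^2H_W^2.$$

As $n\to\infty$ and $\delta\to0$, this covariance approaches $\frac a{2-a}I_W$.

Let $\Gamma$ be the law of $(y_0,\zeta_{-1},\dots,\zeta_{-k})$ when $H_W=\bar\lambda I_W$ and $y_{-k}\sim\mathcal N(0,\frac a{2-a}I_W)$. It is a non-degenerate Gaussian in the fixed dimension $m(k+1)$, and $a$ ranges over a compact subset of $(0,2)$. So the actual law of this tuple is within total variation distance $\varepsilon(b,n,\delta)$ of $\Gamma$. Here $\varepsilon$ does not depend on $N$ or $H$, and for fixed $b$ it tends to $0$ as $n\to\infty$ and $\delta\to0$.

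Under $\Gamma$, for $1\le j\le k$,

$$\zeta_{-j}+a\sum_{i=j+1}^k\zeta_{-i}=y_{-k}+Z_{-j}.$$

The stored estimates are thus equivalent to $k$ observations of $y_{-k}$ with independent unit noise. Given them, $y_{-k}$ is Gaussian with mean in $V$ and covariance $(\frac{2-a}a+k)^{-1}I_W=\tau I_W$. Since $y_0-y_{-k}\in V$, the vector $\Pi_Ry_0$ is conditionally $\mathcal N(0,\tau I_R)$. Hence, under $\Gamma$, $\ell$ has the law of $\tau\chi_P^2$ and $\psi$ is symmetric.

Now truncate $\ell$ and $\psi$ to $[-u,u]$. This changes their means under $\mu_{t+n}$, and the mean of $\tau\chi_P^2$, by at most $C/u$. By (9), for large $t$, both $|\mathbb E\ell_{t+n}-P\tau|$ and $|\mathbb E\psi_{t+n}|$ are at most

$$\frac Cu+2u\Big(\sum_{s=t}^{t+n-1}\sqrt{J_s}+\Pr(\|y_t\|>b)+\Pr(\|M_{W_t}\|>\delta)+\varepsilon(b,n,\delta)\Big).$$

Average over $t$ and use (13)–(15). Let first $N\to\infty$, then $n\to\infty$ and $\delta\to0$, then $b\to\infty$, and finally $u\to\infty$. This proves the claim.

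**Step 5: The loss.** We compute $\mathbb E\langle\theta_t,\Pi_{R_t}g_t\rangle$ in two ways. Since $\mathbb E[\Pi_{R_t}\mid\mathcal F_t]=p\,\Pi_{V_t^\perp}$, Step 1 shows that for large $t$ it equals

$$2p\,\mathbb Ef_t-p\,\mathbb E\langle\theta_t,\Pi_{V_t}g_t\rangle=2p\,\mathbb Ef_t+O(N^{-1/2}).$$

By the definition of $\psi$, it also equals

$$\mathbb E\psi_t+\mathbb E\langle H_{W_t}^{-1}y_t,\Pi_{R_t}y_t\rangle=\mathbb E\psi_t+\frac{\mathbb E\ell_t}{\bar\lambda}+O\big(\mathbb E[\|M_{W_t}\|\,\|y_t\|^2]\big).$$

Step 4, (13) and (14) give $\operatorname{Av}\big[|2p\,\mathbb Ef_t-P\tau/\bar\lambda|\big]=o(1)$. Since $pN\to P$ and $\tau/\bar\lambda=\eta/(2+(k-1)\eta\bar\lambda)$, the theorem follows. ∎

## B Markov Chain and Entropy Tools

**Theorem 5 (Doob's theorem, see [13]).** *Consider a Markov chain on a standard Borel space. Suppose that for some $n$, the $n$-step transition laws from all starting points are mutually absolutely continuous. If an invariant probability measure exists, then it is unique, and the chain converges to it in total variation from every starting point.*

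Relative entropy is $\mathrm{KL}(\mu\|\nu)=\mathbb E_\mu\ln(d\mu/d\nu)$. It satisfies the chain rule, and it does not increase when a Markov kernel is applied to both arguments. For $\mu$-integrable $F$, the Donsker–Varadhan inequality states

$$\mathbb E_\mu F\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^F. \tag{16}$$

The Hellinger distance is defined by $D(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. It is a metric and does not increase under Markov kernels. It dominates total variation distance and satisfies $D^2\le\mathrm{KL}$. By Cauchy–Schwarz,

$$|\mathbb E_\mu F-\mathbb E_\nu F|\le D(\mu,\nu)\Big(\sqrt{\mathbb E_\mu F^2}+\sqrt{\mathbb E_\nu F^2}\Big). \tag{17}$$
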